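\documentclass{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm, amssymb, amsmath, xspace}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\axiom}[1]{\texttt{#1}\xspace}
\newcommand{\ADD}{\axiom{Additivity}}
\newcommand{\DUMP}{\axiom{Dummy'}}
\newcommand{\CON}{\axiom{Conditional Nonnegativity}}
\newcommand{\ASI}{\axiom{Affine Scale Invariance}}
\newcommand{\ANON}{\axiom{Anonymity}}
\DeclareMathOperator{\spann}{span}
\DeclareMathOperator{\sgn}{sgn}

\theoremstyle{definition}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{define}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
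\newtheorem{cor}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem*{remark}{Remark}

\begin{document}

\title{The Limits of Path Representation for Attribution Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Sun and Sundararajan showed that, on multilinear functions, every attribution method satisfying \ADD, \DUMP, and \CON is an average of methods that integrate along monotone paths. We determine how far this theorem extends. We consider all closed linear spaces of $C^1$ functions of $n$ variables that contain the additively separable functions and are invariant under relabeling and affine changes of the individual variables. First, for $n \geq 3$, the theorem holds on exactly three such spaces: the additively separable functions, their sums with multilinear functions, and all functions. Second, for $n = 2$, it holds on exactly two more. Third, we quantify the failure for polynomials of degree at most $D \geq 4$ in each of $n \geq 3$ variables. Measured over the unit cube on monomials of degree at most a fixed $m \geq 5$, the worst-case distance from a method satisfying the axioms to the path methods is $\Theta(D^{-2})$, uniformly in $n$.
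\end{abstract}

\maketitle

\section{Introduction}

\subsection{The Representation Problem}

Suppose that the arguments of a characteristic function $f: \RR^n \to \RR$ move from $r$ to $s$. An \emph{attribution method} splits the resulting change into shares $z_1(r,s,f), \ldots, z_n(r,s,f)$ that are \emph{complete}, meaning that they sum to $f(s) - f(r)$. One way to do so is to travel from $r$ to $s$ along a monotone path and credit each variable with the change that its own motion produces. When a method must handle every function, a few basic axioms leave no alternative to averaging over such paths.

In applications the form of $f$ is known in advance. Sun and Sundararajan~\cite{SS} therefore argued that axioms should be imposed only on a narrow class of functions containing the one of interest. They carried out this program for multilinear functions, and their central step \cite[Theorem 3.2]{SS} shows that the basic axioms still force a path representation there. We ask on which other classes this is true, and we call this the \emph{representation problem}.

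\begin{example} \label{ex}
In the procurement example of \cite{SS}, a firm spends $apc$, where $a$ is a quantity, $p$ a foreign price, and $c$ an exchange rate. A method that obeys the axioms on multilinear functions can always be explained to the firm as a lottery over histories in which $a$, $p$, and $c$ move from their old values to their new ones. Now add a freight surcharge, so that the firm spends $apc + a^2c$. We would like a slightly larger class that contains this function and keeps the guarantee. Theorem~\ref{main} shows that, among the classes of Definition~\ref{def-class}, only the class of all functions does so.
\end{example}

\subsection{Axioms and path methods}

We take the following axioms from \cite{SS}. Here $[r,s]$ is the box with opposite corners $r$ and $s$, and each axiom is imposed only for functions in the domain of the method.

\begin{itemize}
\item \ADD: We have $z_i(r,s,f+g) = z_i(r,s,f) + z_i(r,s,g)$.
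\item \DUMP: If $f$ is independent of $x_i$ on $[r,s]$, then $z_i(r,s,f) = 0$.
\item \CON: If $f$ is non-decreasing in $x_i$ on $[r,s]$, then $z_i(r,s,f) \geq 0$ when $s_i \geq r_i$, and $z_i(r,s,f) \leq 0$ when $s_i \leq r_i$.
\end{itemize}

We call a method \emph{admissible} if it satisfies these three axioms. Two more appear in our counterexamples. \ASI says that the attributions are unchanged when an invertible affine change of one variable is applied to $f$, $r$, and $s$ together. \ANON says that relabeling the variables only relabels the attributions.

\begin{define}
A \emph{monotone path} from $r$ to $s$ is a continuous map $\gamma: [0,1] \to [r,s]$ with monotone coordinates, $\gamma(0) = r$, and $\gamma(1) = s$. Its attributions are
\[
z_i^\gamma(f) = \int_0^1 \partial_i f(\gamma(t))\, d\gamma_i(t).
\]
A method is a \emph{path method} if for each $r, s$ there is a random monotone path $\gamma$ from $r$ to $s$ such that $z_i(r,s,f) = \EE\, z_i^\gamma(f)$ for all $i$ and all $f$ in its domain.
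\end{define}

Path methods are admissible. Allowing arbitrary distributions, rather than only the convex combinations of \cite{SS}, makes our counterexamples stronger.

\subsection{Candidate classes}

Let $C^1$ be the space of continuously differentiable functions on $\RR^n$, with the topology of uniform convergence of values and gradients on compact sets. Let $\cA \subset C^1$ consist of the additively separable functions $f_1(x_1) + \cdots + f_n(x_n)$.

\begin{define} \label{def-class}
A \emph{class} is a closed linear subspace $V \subset C^1$ that contains $\cA$ and is invariant under permutations of the variables and under the substitutions $x_j \mapsto cx_j + d$ with $c > 0$ and $d \in \RR$. It has the \emph{path property} if every admissible method on $V$ is a path method.
\end{define}

The invariance conditions mirror \ANON and \ASI. Besides $\cA$ and $C^1$, examples include the space $\cP_D$ spanned by $\cA$ and the polynomials of degree at most $D$ in each variable. The class studied in \cite{SS} is $\cM = \cP_1$. Other classes arise by bounding the total degree, the number of variables in each term, or the number of variables that enter each term non-linearly. For $n = 2$ we single out
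\[
\cT = \cA + \spann\{x_1x_2,\ x_1^2x_2,\ x_1x_2^2\}
\quad \text{and} \quad
\cH = \cA + \{g(x_1)x_2 + x_1h(x_2) : g, h \in C^1(\RR)\}.
\]

\subsection{Statement of results}

Our main result solves the representation problem for every class.

\begin{theorem} \label{main}
For $n \geq 3$, the classes with the path property are exactly $\cA$, $\cM$, and $C^1$. For $n = 2$, they are exactly $\cA$, $\cM$, $\cT$, $\cH$, and $C^1$. Every other class carries an admissible method that satisfies \ASI and is not a path method.
\end{theorem}

Thus, in three or more variables, the representation theorem of \cite{SS} extends to no class strictly between $\cM$ and $C^1$. Some of our two-variable counterexamples satisfy \ANON as well (Corollary~\ref{anon}), although we do not attempt a classification under that axiom.

One might still hope for an approximate representation on $\cP_D$. To measure this, define
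\[
\varepsilon(n,D,m) = \sup_z\, \inf_{z'}\, \max_{i, \alpha}\, \big|z_i(0,\one,x^\alpha) - z_i'(0,\one,x^\alpha)\big|.
\]
Here $\one = (1, \ldots, 1)$, $z$ ranges over admissible methods on $\cP_D$, and $z'$ ranges over path methods. The monomials $x^\alpha$ have total degree at most $m$ and degree at most $D$ in each variable.

\begin{theorem} \label{rate}
There are absolute constants $c, C > 0$ such that, for all $n \geq 3$, $D \geq 4$, and $m \geq 5$,
\[
\frac{c}{D^2} \leq \varepsilon(n,D,m) \leq \frac{Cm^4}{D^2}.
\]
\end{theorem}

Section~\ref{sec-char} describes classes by monomials and methods by measures. We prove Theorem~\ref{main} in Sections~\ref{sec-neg} and~\ref{sec-two} and Theorem~\ref{rate} in Section~\ref{sec-rate}.

\subsection{Restricted versus unrestricted classes}

\subsubsection{Earlier representation theorems}

The positive cases $\cA$, $\cM$, and $C^1$ of Theorem~\ref{main} are not new. Weber~\cite{Web} characterized random order values on the space of all cooperative games. Path representations for cost sharing are due to Wang~\cite{Wan} in the discrete model and to Haimanko~\cite{Hai} and Friedman~\cite{Fri} in the continuous one, and the description of methods by measures goes back to Friedman and Moulin~\cite{FM}. For attribution, the multilinear case is \cite[Theorem 3.2]{SS}. Lundstrom, Huang, and Razaviyayn \cite[Theorem 2]{LHR} later treated methods defined on all real analytic functions, under a closely related positivity axiom; see also \cite{LR}.

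Gilboa and Monderer~\cite{GM} studied characterization and extension problems for quasi-values on linear subspaces of finite games, which is the closest precedent for our question. The simplest failure, for pairwise products of three variables, is the familiar Condorcet cycle. We know of no earlier classification for functions of real variables, and of no earlier counterexample on a class containing $\cM$.

\subsubsection{Tools from other areas}

The class $\cH$ owes its path property to a theorem of Gutmann, Kemperman, Reeds, and Shepp~\cite{GKRS}, which also underlies the equivalence of Bayesian and dominant strategy implementation~\cite{GGKMS}. Section~\ref{sec-two} uses ironing in the sense of Myerson~\cite{Mye}. Our flows are occupation measures tested against a restricted space of functions, as in the relaxations of optimal control problems in~\cite{LHPT}. The upper bound in Theorem~\ref{rate} follows the polynomial kernel method (see Fang and Fawzi~\cite{FF}), with an operator similar to those of Gavrea~\cite{Gav}.

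\subsection{Notations}

We write $Q = [0,1]^n$, and $u_i$ is the $i^\text{th}$ unit vector. For $\alpha \in \NN^n$, where $\NN$ includes $0$, we put $x^\alpha = \prod_i x_i^{\alpha_i}$ and $|\alpha| = \sum_i \alpha_i$, and we omit trailing zeros of $\alpha$. The mixed partial derivative of order $\alpha$ is $\partial^\alpha$, and the mixed forward difference of order $\alpha$ and step $h$ is $\Delta_h^\alpha$. Exponents are ordered coordinatewise. The Bernstein polynomials of $f$ are
\begin{equation} \label{bern}
B_Nf(x) = \sum_{v \in \{0, \ldots, N\}^n} f(v/N) \prod_i \binom{N}{v_i} x_i^{v_i}(1-x_i)^{N-v_i}
= \sum_\alpha \Delta^\alpha_{1/N}f(0) \prod_i \binom{N}{\alpha_i} x_i^{\alpha_i}.
\end{equation}
We use the standard fact that, for $f \in C^1$, they converge to $f$ uniformly on $Q$ together with their first derivatives.

\section{Characterizations of classes and of methods} \label{sec-char}

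\subsection{Classes are determined by their monomials}

For a class $V$, call an exponent $\alpha$ \emph{missing} if $x^\alpha \notin V$.

\begin{lemma} \label{mono}
Let $V$ be a class. If $x^\alpha \in V$ and $\beta \leq \alpha$, then $x^\beta \in V$. If $\alpha$ is missing, then $\Delta_h^\alpha f = 0$ for all $f \in V$ and all $h$. Finally, $V$ is the closed span of the monomials it contains.
\end{lemma}
\begin{proof}
Let $g \in V$ be smooth and $p \in \RR^n$. The map $c \mapsto g(p_1 + c_1x_1, \ldots, p_n + c_nx_n)$ is a smooth map from $\RR^n$ to $C^1$ that takes values in $V$ on the positive orthant. As $V$ is closed, its derivative of order $\alpha$ at $c = 0$ lies in $V$. This derivative is $\partial^\alpha g(p)\, x^\alpha$. Hence $x^\alpha \in V$ whenever some smooth $g \in V$ has $\partial^\alpha g \not\equiv 0$. Taking $g$ to be a monomial gives the first claim.

Mollifications of $f \in V$ are limits of linear combinations of translates of $f$, so they lie in $V$. If $\alpha$ is missing, they are annihilated by $\partial^\alpha$ and hence by $\Delta^\alpha_h$. Passing to the limit gives the second claim. By (\ref{bern}), $B_Nf$ then involves no missing exponent. The same holds for the Bernstein polynomials of $f$ on any larger cube, by the first claim, and this proves the third.
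\end{proof}

In particular, a class is invariant under $x_j \mapsto cx_j + d$ for all real $c$ and $d$.

\subsection{Methods are flows}

\begin{define}
A \emph{$V$-flow} is a tuple $\mu = (\mu_1, \ldots, \mu_n)$ of finite non-negative measures on $Q$ such that, writing $\mu_i[f] = \int \partial_i f\, d\mu_i$, we have
\begin{equation} \label{flow}
\mu_1[f] + \cdots + \mu_n[f] = f(\one) - f(0) \quad \text{for all } f \in V.
\end{equation}
It is \emph{realizable on $V$} if some random monotone path from $0$ to $\one$ has $\EE\, z_i^\gamma(f) = \mu_i[f]$ for all $i$ and all $f \in V$.
\end{define}

Since $\cA \subset V$, the $x_i$-marginal of $\mu_i$ is Lebesgue measure on $[0,1]$.

We will often construct $\mu_1, \ldots, \mu_k$ on $[0,1]^k$ so that (\ref{flow}) holds for those $f \in V$ that depend only on $x_1, \ldots, x_k$. Such a tuple can be \emph{padded} to a $V$-flow: place it on the face where the other variables vanish, and then move those variables to $1$ one at a time. If the padded flow is realizable, then projecting the paths to $[0,1]^k$ realizes the original tuple.

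Let $T_{r,s}$ be the map $x \mapsto (r_i + (s_i - r_i)x_i)_i$.

\begin{lemma} \label{method-flow}
If $\mu$ is a $V$-flow, then $z_i(r,s,f) = \mu_i[f \circ T_{r,s}]$ is an admissible method on $V$ satisfying \ASI. Conversely, for every admissible method $z$ and every pair $r, s$, this formula holds for some $V$-flow $\mu$. Hence $V$ has the path property if and only if every $V$-flow is realizable on $V$.
\end{lemma}
\begin{proof}
Put $T = T_{r,s}$. For $f \in V$ we have $f \circ T \in V$ and $\partial_i(f \circ T) = (s_i - r_i)(\partial_i f) \circ T$. This gives completeness and admissibility. An affine change of a variable in $f$, $r$, and $s$ leaves $f \circ T$ unchanged, which gives \ASI.

For the converse, suppose first that $r_i \neq s_i$ for all $i$, and put $\lambda_i(g) = z_i(r,s,g \circ T^{-1})$. This functional is additive, hence linear over $\mathbb{Q}$. It is non-negative when $\partial_i g \geq 0$ on $Q$, and $\lambda_i(x_i) = 1$ by \DUMP and completeness. Applying it to $tx_i \pm g$ for rational $t \geq \max_Q |\partial_i g|$ gives
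\[
|\lambda_i(g)| \leq \max_Q |\partial_i g|.
\]
Thus $\lambda_i(g)$ is a real linear functional of $\partial_i g|_Q$ that has norm $1$ and takes the value $1$ at the constant $1$. By the Hahn-Banach and Riesz theorems, it is integration against a probability measure $\mu_i$. Completeness gives (\ref{flow}).

In general, \DUMP shows that variables with $r_i = s_i$ receive nothing and, with \ADD, that $z(r,s,f)$ depends only on $f|_{[r,s]}$. We apply the preceding argument to the remaining variables and pad. The last claim follows because $z_i^{T \circ \gamma}(f) = z_i^\gamma(f \circ T)$.
\end{proof}

\subsection{The known positive cases}

We include a short proof of the known cases, by the usual flow decomposition argument, because we will use both of its conclusions.

\begin{lemma} \label{known}
The classes $\cA$, $\cM$, and $C^1$ have the path property. Every $\cM$-flow is realized on $\cM$ by a random path along the edges of $Q$.
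\end{lemma}
\begin{proof}
All flows and paths agree on $\cA$. Let $\mu$ be a $C^1$-flow. The derivative $\partial_i B_Nf$ is a combination of the increments of $f$ along the edges in direction $i$ of the grid of mesh $1/N$, with coefficients that are non-negative on $Q$. Hence there are weights $w_e \geq 0$, independent of $f$, such that
\[
\mu_i[B_Nf] = \sum_{e \text{ in direction } i} w_e \big(f(\text{head of } e) - f(\text{tail of } e)\big).
\]
These quantities sum over $i$ to $f(\one) - f(0)$, whatever the values of $f$ on the grid. So $w$ is a unit network flow from $0$ to $\one$ in an acyclic graph, and therefore an average of lattice paths. This gives a random path $\gamma^N$ with $\EE\, z_i^{\gamma^N}(f) = \mu_i[B_Nf]$.

Parametrized by $\sum_i \gamma_i(t) = nt$, monotone paths form a compact set in the uniform norm, on which $z_i^\gamma(f)$ is continuous. Any weak limit point of the laws of $\gamma^N$ therefore realizes $\mu$. For an $\cM$-flow the first paragraph applies with $N = 1$, and $B_1f = f$ for multilinear $f$.
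\end{proof}

\section{Classes without the path property} \label{sec-neg}

We use two constructions. The first creates and destroys flow at the points of a grid, in a pattern that the class cannot detect. The second lets a path run backward and conceals the backward segment.

\subsection{Methods with hidden sources and sinks}

Let $G = \prod_{i=1}^k \{0, \ldots, a_i\}$, with top vertex $a = (a_1, \ldots, a_k)$ and directed edges $v \to v + u_i$. For edge weights $w$ and a function $g$ on $G$, let $w_i[g]$ be the $w$-weighted sum of the increments of $g$ along the edges in direction $i$. For an edge $e$ in direction $i$ with head $h$, let $g_e$ be the indicator of the ray $\{h + tu_i : t \geq 0\} \cap G$. Then $w_i[g_e] = w_e$. For $\sigma: G \to \RR$, write $\sigma(g) = \sum_v \sigma(v)g(v)$.

\begin{lemma} \label{grid}
Suppose that $\sum_v \sigma(v) = 0$, and let $e_i$ be an edge in direction $i$ for each $i \leq k$. Assume that
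\begin{enumerate}
\item[(a)] after $e_1, \ldots, e_k$ are deleted, every vertex other than $0$ has an incoming edge and every vertex other than $a$ has an outgoing edge, and
\item[(b)] $\sigma(g_{e_i}) > 0$ for all $i$.
\end{enumerate}
Put $g_i = g_{e_i}/\sigma(g_{e_i})$ and $f_i = g_i - g_1$, so that $\sigma(f_i) = 0$. Then there are weights $w \geq 0$ such that $\sum_i w_i[g] = g(a) - g(0)$ whenever $\sigma(g) = 0$, while no average $w'$ of lattice paths from $0$ to $a$ has $w_i'[f_i] = w_i[f_i]$ for all $i$.
\end{lemma}
\begin{proof}
By (a), every vertex and every remaining edge lies on a path from $0$ to $a$ that avoids the $e_i$. The average of all such paths is positive on every remaining edge. The remaining graph is connected and $\sigma$ sums to zero, so it also carries signed weights whose net inflow at each vertex $v$ is $\sigma(v)$. Adding a small multiple $\epsilon > 0$ of these, we obtain $w \geq 0$ with $w_{e_i} = 0$ and
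\[
\sum_i w_i[g] = g(a) - g(0) + \epsilon\, \sigma(g) \quad \text{for all } g.
\]
Since $w_i[g_i] = 0$, we find that $\sum_i w_i[f_i] = g_1(0) - g_1(a) - \epsilon$. An average $w'$ of lattice paths has $w_i'[g_i] \geq 0$, and so $\sum_i w_i'[f_i] \geq g_1(0) - g_1(a)$.
\end{proof}

\begin{theorem} \label{unbounded}
Let $V$ be a class other than $\cA$ and $C^1$. Then $V$ lacks the path property in each of the following cases:
\begin{enumerate}
\item[(i)] $x_1 \cdots x_n \notin V$;
\item[(ii)] $x_1^dx_2 \in V$ for all $d$, and either $n \geq 3$ or $x_1^2x_2^2 \in V$.
\end{enumerate}
\end{theorem}
\begin{proof}
\textit{Step 1: Choosing a missing exponent}

We choose a minimal missing exponent $\alpha$, with its non-zero entries first. In case (i), we have $x_1x_2 \in V$ because $V \neq \cA$, so we may take $\alpha = (1, \ldots, 1)$ with at least three ones. In case (ii), we take $\alpha$ with at least three non-zero entries if possible. Otherwise $\alpha = (\alpha_1, \alpha_2)$ with $\alpha_1 \geq \alpha_2 \geq 2$, and $\alpha = (2,2)$ can occur only if $n \geq 3$.

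\smallskip
\noindent \textit{Step 2: The grid when $\alpha \neq (2,2)$}

Let $k$ be the number of non-zero entries of $\alpha$. Take $a = \alpha$ and $\sigma(v) = (-1)^{|v|} \prod_i \binom{\alpha_i}{v_i}$, so that $\sigma(g) = \pm\Delta_1^\alpha g(0)$. By Lemma~\ref{mono}, $\sigma$ annihilates $V$. Conversely, every function $g$ on $G$ is interpolated by a combination of the monomials $x^\beta$ with $\beta \leq \alpha$, in which the coefficient of $x^\alpha$ is proportional to $\sigma(g)$. By minimality of $\alpha$, the interpolant lies in $V$ when $\sigma(g) = 0$.

For $1 \leq h \leq d$ we have $\sum_{t \geq h} (-1)^t \binom{d}{t} = (-1)^h \binom{d-1}{h-1}$. Thus (b) holds whenever the head of each $e_i$ has even coordinate sum. We choose such edges as follows.
\begin{itemize}
\item If $k \geq 3$, let $e_i$ be $u_{i+1} \to u_i + u_{i+1}$, with indices modulo $k$. The edges $u_i \to u_i + u_{i+1}$ are not deleted because $k \geq 3$, and they give (a).
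\item If $k = 2$, then $\alpha_1 \geq 3$ and $\alpha_2 \geq 2$. Let $e_1$ be $(0,1) \to (1,1)$ and $e_2$ be $(2,1) \to (2,2)$. The tails retain edges to $(0,2)$ and $(3,1)$, and the heads retain edges from $(1,0)$ and $(1,2)$, which gives (a).
\end{itemize}

\smallskip
\noindent \textit{Step 3: The grid when $\alpha = (2,2)$}

Here we borrow a third variable. Take $a = (2,2,1)$. Let $\sigma$ vanish on the layer $v_3 = 0$ and equal $(-1)^{v_1+v_2}\binom{2}{v_1}\binom{2}{v_2}$ on the layer $v_3 = 1$. Again $\sigma$ annihilates $V$. Choose
\[
e_1: (0,1,1) \to (1,1,1), \qquad e_2: (1,0,1) \to (1,1,1), \qquad e_3: (2,0,0) \to (2,0,1).
\]
The values $\sigma(g_{e_i})$ are $2$, $2$, and $1$, which gives (b). The tails retain edges to $(0,2,1)$, $(2,0,1)$, and $(2,1,0)$, and the two heads retain edges from $(1,1,0)$ and $(1,0,1)$, which gives (a).

Each $f_i$ vanishes on the lower layer and has $\sigma(f_i) = 0$. It is therefore interpolated by monomials with exponents at most $(2,1,1)$ or $(1,2,1)$. If one of these were missing, then by our choice of $\alpha$ it would lie above a missing exponent with two non-zero entries. These entries would be $1, 1$ or $2, 1$, contrary to (ii). So the interpolants lie in $V$.

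\smallskip
\noindent \textit{Step 4: Passing from lattice paths to arbitrary paths}

Take $w$ from Lemma~\ref{grid}, and regard the $f_i$ as polynomials in $V$. Spread the mass $w_e$ uniformly over each edge $e$ in direction $i$ to obtain a measure $\mu_i$ on $[0,a]$ with $\mu_i[f] = w_i[f]$. As $\sigma$ annihilates $V$, rescaling and padding turn $\mu$ into a $V$-flow. Suppose that it is realizable, and let $\gamma$ be the corresponding random path in $[0,a]$. We claim that a random lattice path gives the same attributions to the $f_i$, which contradicts Lemma~\ref{grid}.

In case (i) the $f_i$ are multilinear, and the claim follows by applying Lemma~\ref{known} to the flow of $\gamma$. In case (ii), $V$ contains $x_i\sin^2(\pi x_j)$ for $i \neq j$, since it is closed, and $\mu_i[x_i \sin^2(\pi x_j)] = 0$. So almost surely
\[
\int \sin^2(\pi\gamma_j)\, d\gamma_i = 0 \quad \text{for all } i \neq j.
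\]
While $\gamma_j$ lies strictly between two consecutive integers, every other coordinate $\gamma_i$ is therefore constant. Exchanging $i$ and $j$ shows that this constant is an integer. Thus $\gamma$ is itself a lattice path.
\end{proof}

\subsection{Methods with a hidden backward step} \label{sec-back}

When degrees are bounded, the functions that confined paths to the grid are no longer available. We use instead a classical fact from $L^1$ approximation.

\begin{lemma} \label{sign}
For $N > D$, define $\eta_N$ on $[0,1]$ by $\eta_N\big(\frac{1 - \cos\theta}{2}\big) = \sgn \sin N\theta$ for $0 \leq \theta \leq \pi$. Then $\eta_N$ is orthogonal to all polynomials of degree less than $D$.
\end{lemma}
\begin{proof}
For such a polynomial $p$, the function $p\big(\frac{1-\cos\theta}{2}\big)\sin\theta$ is a combination of the $\sin j\theta$ with $j \leq D$. The sine series of $\sgn \sin N\theta$ contains only frequencies divisible by $N$.
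\end{proof}

For $p, q \in [0,1]$, let $\pi(p,q)$ be the polygonal path
\[
(0,0,0) \to (p,0,0) \to (p,1,0) \to (q,1,0) \to (q,1,1) \to (1,1,1).
\]
It moves $x_2$ when $x_1 = p$ and afterwards moves $x_3$ when $x_1 = q$. If $q < p$, it runs backward along the line $\ell = \{x_2 = 1,\ x_3 = 0\}$. An average of such paths and monotone paths gives measures satisfying (\ref{flow}), except that $\mu_1$ may have negative density on $\ell$.

To repair this, we may add a multiple of $\eta_N(x_1)$ to the density of $\mu_1$ on $\ell$ and subtract the same multiple on a parallel line $\ell'$. For $f \in \cP_D$, the restrictions of $\partial_1 f$ to $\ell$ and $\ell'$ differ by a polynomial of degree less than $D$. By Lemma~\ref{sign}, this \emph{transfer} does not change $\mu_1[f]$.

\begin{theorem} \label{bounded}
Let $n \geq 3$. A class $V \subset \cP_D$ that contains $x_1x_2x_3$ and $x_1^2x_2$ lacks the path property.
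\end{theorem}
\begin{proof}
Let $\eta = \eta_{D+1}$, and choose $0 < p < 1$ with $\eta = 1$ on $(0,p)$. Give weight $1/3$ to each of $\pi(p,0)$, $\pi(p,1)$, and
\[
(0,0,0) \to (0,0,1) \to (1,0,1) \to (1,1,1).
\]
The density of $\mu_1$ on $\ell$ is $-1/3$ for $x_1 < p$ and $1/3$ for $x_1 > p$. On $\ell' = \{x_2 = 0,\ x_3 = 1\}$ it is $1/3$. Transferring $\eta/3$ from $\ell'$ to $\ell$ makes $\mu_1$ non-negative, so after padding we have a $\cP_D$-flow. By inspection of the three paths,
\[
\mu_2\big[x_2(x_1 - p - (1-p)x_3)^2\big] = 0, \qquad
\mu_3\big[x_3x_1(1-x_1)\big] = 0, \qquad
\mu_3\big[x_3x_2(1-x_1)\big] = \tfrac13.
\]
All three functions lie in $V$. Suppose that a random monotone path $\gamma$ reproduces the first two values. Then almost surely
\[
\int (\gamma_1 - p - (1-p)\gamma_3)^2\, d\gamma_2 = 0 \quad \text{and} \quad \int \gamma_1(1-\gamma_1)\, d\gamma_3 = 0.
\]
The first integrand is at least $p^2$ on the initial interval where $\gamma_1 = 0$, so $\gamma_2 = 0$ there. By the second equation, $d\gamma_3$ is carried by the times at which $\gamma_1 \in \{0,1\}$. Hence $\int \gamma_2(1-\gamma_1)\, d\gamma_3 = 0$, and $\gamma$ does not reproduce the third value.
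\end{proof}

\subsection{Main result in three or more variables}

\begin{proof}[Proof of Theorem~\ref{main} for $n \geq 3$]
Lemma~\ref{known} handles $\cA$, $\cM$, and $C^1$. Let $V$ be any other class. If $x_1 \cdots x_n \notin V$, or if $x_1^dx_2 \in V$ for all $d$, then Theorem~\ref{unbounded} applies. Otherwise $V$ strictly contains $\cM$, and $x_1^{D+1}x_2 \notin V$ for some $D$. Lemma~\ref{mono} then gives $x_1^2x_2 \in V$ and $V \subset \cP_D$, so Theorem~\ref{bounded} applies. In each case, Lemma~\ref{method-flow} turns the unrealizable flow into a method satisfying \ASI.
\end{proof}

\section{Attribution in two variables} \label{sec-two}

In this section $n = 2$. We work in the coordinates $x = x_1$ and $y = 1 - x_2$, a substitution that preserves every class. Paths now run from $(0,1)$ to $(1,0)$, and the region above a path is an \emph{up-set}, meaning that its indicator is non-decreasing in both variables.

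Let $\cF_1$ and $\cF_2$ consist of the measurable functions $Q \to [0,1]$ that are non-decreasing in $y$ and in $x$, respectively, and put $\cF = \cF_1 \cap \cF_2$. For a class $V$, let $W$ be the space of mixed partials $\partial_x\partial_y f$ of polynomials $f \in V$. Write $F \sim F'$ if $\int_Q wF = \int_Q wF'$ for all $w \in W$.

\begin{lemma} \label{planar}
The $V$-flows correspond to the pairs $F_1 \in \cF_1$, $F_2 \in \cF_2$ with $F_1 \sim F_2$. A flow is realizable on $V$ if and only if $F_1 \sim F$ for some $F \in \cF$.
\end{lemma}
\begin{proof}
Since the $x$-marginal of $\mu_1$ is Lebesgue measure, $\mu_1$ is described by the conditional distribution function $F_1(x, \cdot)$ of $y$ given $x$. Likewise, $\mu_2$ is described by the conditional distribution function $F_2(\cdot, y)$ of $x$ given $y$. Up to null sets, every element of $\cF_i$ arises in this way. Integrating by parts, the two attributions of a polynomial $f(x,y)$ are
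\[
f(1,1) - f(0,1) - \int_Q F_1\, \partial_x\partial_y f \quad \text{and} \quad f(1,0) - f(1,1) + \int_Q F_2\, \partial_x\partial_y f.
\]
Polynomials are dense in $V$, so (\ref{flow}) is equivalent to $F_1 \sim F_2$. For a single path, $F_1$ and $F_2$ both equal the indicator of the region above it, so a random path gives $F_1 = F_2 \in \cF$. Conversely, $F \in \cF$ is the average of the indicators of the up-sets $\{F > t\}$, and each up-set is the region above a monotone path up to a null set.
\end{proof}

\subsection{The two exceptional classes}

We need the following result, in the form stated in \cite[Lemma 2]{YY}.

\begin{theorem}[\cite{GKRS}] \label{gkrs}
Let $F_0: [0,1]^2 \to [0,1]$ be measurable, and suppose that its marginals $\int F_0\, dy$ and $\int F_0\, dx$ agree almost everywhere with non-decreasing functions. Then some $F \in \cF$ has the same marginals almost everywhere.
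\end{theorem}

\begin{theorem} \label{exceptional}
The classes $\cH$ and $\cT$ have the path property.
\end{theorem}
\begin{proof}
Let $F_1 \sim F_2$ be as in Lemma~\ref{planar}. For $\cH$, the space $W$ consists of the polynomials $g(x) + h(y)$, so $\sim$ means equality of marginals. The marginal $\int F_1\, dx$ is non-decreasing because $F_1 \in \cF_1$, and $\int F_1\, dy = \int F_2\, dy$ is non-decreasing because $F_2 \in \cF_2$. Theorem~\ref{gkrs} supplies $F$.

For $\cT$, we have $W = \spann\{1,x,y\}$. The image of $\cF$ in $W^*$ is compact and convex. By separation, it suffices to find for each $w \in W$ some $F \in \cF$ with $\int wF_1 \leq \int wF$. Monotonicity gives
\[
\int (y - \tfrac12)F_1 \geq 0 \quad \text{and} \quad \int (x - \tfrac12)F_1 = \int (x - \tfrac12)F_2 \geq 0.
\]
Form $\bar w$ from $w$ by replacing each variable that has a negative coefficient with the constant $1/2$. Let $F$ be the indicator of $\{\bar w > 0\}$. Then $F \in \cF$, and $F$ is independent of the replaced variables. Hence
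\[
\int wF_1 \leq \int \bar wF_1 \leq \int \bar wF = \int wF. \qedhere
\]
\end{proof}

\subsection{There are no other exceptions}

\begin{theorem} \label{planar-neg}
Let $n = 2$. A class $V \subset \cP_D$ that contains $x_1^2x_2^2$ or $x_1^3x_2$ lacks the path property.
\end{theorem}
\begin{proof}
Let $P \supset W$ be the space of polynomials of degree less than $D$ in each variable. Let $K_1$, $K_2$, and $K$ be the images of $\cF_1$, $\cF_2$, and $\cF$ in $P^*$ under integration. By Lemma~\ref{planar}, it suffices to find $w \in W$ with
\begin{equation} \label{strict}
\sup_{K_1 \cap K_2} w > \sup_K w.
\end{equation}

\noindent \textit{Step 1: What equality would imply}

The function $(1+x+y)/4$ stays in $\cF$ when a small element of $P$ is added to it, so the convex sets $K_1$ and $K_2$ have a common interior point. By convex duality \cite[Corollary 16.4.1]{Roc}, we may therefore write $w = w_1 + w_2$ with $w_1, w_2 \in P$ and
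\[
\sup_{K_1 \cap K_2} w = \sup_{K_1} w_1 + \sup_{K_2} w_2.
\]
Suppose that (\ref{strict}) fails, and let $U$ be an up-set whose indicator maximizes $\int wF$ over $\cF$. Then this indicator also maximizes $\int w_iF$ over $\cF_i$ for $i = 1, 2$. In $\cF_1$ the columns may be chosen independently. So, for almost every $x$, the lower endpoint of the column of $U$ over $x$ maximizes
\[
t \mapsto \int_t^1 w_1(x,y)\, dy \quad \text{on } [0,1],
\]
where an empty column has endpoint $1$. In particular, $w_1$ vanishes at this endpoint if it lies in $(0,1)$. The same statements hold for $w_2$ and the rows of $U$. We derive a contradiction in each of the two cases.

\smallskip
\noindent \textit{Step 2: The case $x_1^2x_2^2 \in V$}

Put $c = 2 - \sqrt2$ and $\lambda = (1-c)^2/2$, so that $c^2/2 = 2\lambda$. Take $w = (x-c)(y-c) \in W$. The function $\Phi(t) = \int_t^1 (y-c)\, dy$ is concave, with minimum $\Phi(0) = -\lambda$, maximum $\Phi(c) = \lambda$, and $\Phi(1) = 0$. If an up-set $U$ has the non-increasing lower boundary $\tau$, then
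\[
\int_U w = \int_0^1 (x-c)\, \Phi(\tau(x))\, dx.
\]
Let $t = \tau(c)$. If $\Phi(t) \geq 0$, then $\Phi(\tau(x)) \geq 0$ for $x < c$, so the integral is at most $\lambda^2$. If $\Phi(t) < 0$, then $\Phi(\tau(x)) \geq \Phi(t)$ for $x < c$ and $\Phi(\tau(x)) \leq \Phi(t)$ for $x > c$. The integral is then at most $(\lambda - 2\lambda)\Phi(t) \leq \lambda^2$.

Both $Q$ and $[c,1]^2$ attain $\lambda^2$, so both are maximizers. For $x < c$, their columns have endpoints $0$ and $1$. Step 1 gives $\int_0^1 w_1(x,y)\, dy = 0$ for almost every $x < c$, and hence for all $x$, since this is a polynomial. Thus $\int_Q w_1 = 0$, and likewise $\int_Q w_2 = 0$. This contradicts $\int_Q w = \lambda^2$.

\smallskip
\noindent \textit{Step 3: The case $x_1^3x_2 \in V$}

Let $g(t) = (2t-1)(6t-1)$, and take $w = g(x) - g(1-y) \in W$. The antiderivative $t(2t-1)^2$ of $g$ is non-negative on $[0,1/2]$ and vanishes at both ends. Integrating by parts, $\int_0^{1/2} gh \leq 0$ for every bounded non-decreasing $h$, with equality for constant $h$.

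Let $\bar g$ equal $0$ on $[0,1/2]$ and $g$ on $[1/2,1]$, where $g$ is strictly increasing. Put $\bar w = \bar g(x) - \bar g(1-y)$. Applying the last inequality in each variable gives
\[
\int wF \leq \int \bar wF \leq \int \max(\bar w, 0) \quad \text{for all } F \in \cF.
\]
Equality holds throughout for the indicators of the two up-sets
\[
U = \{y > \min(\tfrac12, 1-x)\} \quad \text{and} \quad U' = \{x > \max(\tfrac12, 1-y)\}.
\]
Step 1, applied to the columns of $U$, shows that the polynomial $w_1$ vanishes on the lines $y = 1/2$ and $x + y = 1$. Applied to the rows of $U'$, it shows that $w_2$ vanishes on the lines $x = 1/2$ and $x + y = 1$. So both $\nabla w_1$ and $\nabla w_2$ vanish at $(1/2,1/2)$. This contradicts $\partial_x w(1/2,1/2) = 4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main} for $n = 2$]
The five listed classes have the path property by Lemma~\ref{known} and Theorem~\ref{exceptional}. Let $V$ be any other class, and recall from Lemma~\ref{mono} that it is determined by its monomials. If $x_1^dx_2 \in V$ for all $d$, then $V$ strictly contains $\cH$, so $x_1^2x_2^2 \in V$ and Theorem~\ref{unbounded} applies. Otherwise $V \subset \cP_D$ for some $D$. The only classes containing neither $x_1^2x_2^2$ nor $x_1^3x_2$ are $\cA$, $\cM$, and $\cT$, so Theorem~\ref{planar-neg} applies. As before, Lemma~\ref{method-flow} gives \ASI.
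\end{proof}

Step 3 above yields a counterexample that satisfies all five axioms.

\begin{cor} \label{anon}
Let $n = 2$, and let $V \subset \cP_D$ be a class containing $x_1^3x_2$. Then some admissible method on $V$ satisfies \ASI and \ANON but is not a path method.
\end{cor}
\begin{proof}
Take $w$ from Step 3 and a flow $(F_1, F_2)$ with $\int wF_1 > \sup_K w$. Exchanging $x_1$ and $x_2$ gives another flow, whose first function is $1 - F_2(1-y,1-x)$. Because $w(1-y,1-x) = -w(x,y)$, the integral of this function against $w$ is $\int wF_2 = \int wF_1$. The average of the two flows is thus symmetric and still unrealizable, and Lemma~\ref{method-flow} gives the method.
\end{proof}

\section{How far can an admissible method be from a path method?} \label{sec-rate}

For the upper bound in Theorem~\ref{rate}, we replace the Bernstein operator with a more accurate one. The following lemma is proved in Appendix~\ref{app}.

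\begin{lemma} \label{smooth}
There is an absolute constant $C$ with the following property. For each $D \geq 2$, there are positive linear operators $R$ and $S$ on $C[0,1]$, both fixing constants, such that
\begin{enumerate}
\item[(a)] $Rf$ is a polynomial of degree at most $D$ that agrees with $f$ at $0$ and $1$;
\item[(b)] $(Rf)' = S(f')$ for $f \in C^1[0,1]$; and
\item[(c)] for $f(t) = t^d$, both $|Rf - f|$ and $|(Rf)' - f'|$ are at most $Cd^3/D^2$ on $[0,1]$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{rate}]
\textit{Step 1: The upper bound}

By Lemma~\ref{method-flow}, an admissible method is given at $(0,\one)$ by a $\cP_D$-flow $\mu$. Let $\mathbf{R}$ apply $R$ in every variable. Then $\partial_i \mathbf{R}f$ is obtained from $\partial_i f$ by applying $S$ in the $i^\text{th}$ variable and $R$ in the others. This operation is positive, so there are non-negative measures $\mu_i'$ with $\mu_i'[f] = \mu_i[\mathbf{R}f]$ for all $f \in C^1$. By (a), $\mathbf{R}f$ lies in $\cP_D$ and agrees with $f$ at $0$ and $\one$. Hence $\mu'$ is a $C^1$-flow, and it is realizable by Lemma~\ref{known}.

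Each $R(t^d)$ takes values in $[0,1]$. Replacing one factor at a time and using (c), we find on $Q$ that
\[
|\partial_i \mathbf{R}x^\alpha - \partial_i x^\alpha| \leq \frac{C}{D^2}\Big(\alpha_i^3 + \alpha_i \sum_{j \neq i} \alpha_j^3\Big) \leq \frac{C|\alpha|^4}{D^2}.
\]
Integrating against the probability measure $\mu_i$ gives the upper bound.

\smallskip
\noindent \textit{Step 2: A backward step of length about $1/D$}

Let $N$ be the even element of $\{D+1, D+2\}$. Put $\delta = \frac12\sin(\pi/N)$ and $q = \frac12 - \delta$, so that $1/N \leq \delta \leq 1/2$. The function $\eta_N$ is constant on $(q,1/2)$; let $\eta = \pm\eta_N$ be equal to $1$ there. In the notation of Subsection~\ref{sec-back}, give weight $1/4$ to each of
\[
\pi(0,q), \qquad \pi(\tfrac12,q), \qquad \pi(\tfrac12,1), \qquad \pi(1,1).
\]
The density of $\mu_1$ on $\ell$ is $-1/4$ on $(q,1/2)$ and $1/4$ elsewhere. On $\ell' = \{x_2 = x_3 = 0\}$ it is at least $1/4$. Transferring $\eta/4$ from $\ell'$ to $\ell$ and padding gives a $\cP_D$-flow $\mu$.

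\smallskip
\noindent \textit{Step 3: An inequality for monotone paths}

Put $t_0 = (1-\delta)/2$, and define
\[
\varphi(t) = (1-t)(1-2t)^2\Big(1 + \frac{8t}{\delta^2}\Big) \quad \text{and} \quad
\psi(t) = (t-q)^2\Big(\frac{1}{(1-q)^2} + \frac{16(1-t)}{\delta^2}\Big).
\]
Both are non-negative on $[0,1]$. We check that $\varphi \geq 1$ on $[0,t_0]$ and $\psi \geq 1$ on $[t_0,1]$.
\begin{itemize}
\item On $[0,1/4]$, the convex function $(1-t)^{-1}(1-2t)^{-2}$ is at most $1 + 32t$, since this holds at both ends. Moreover $1 + 32t \leq 1 + 8t/\delta^2$.
\item On $[1/4,t_0]$, we have $\varphi \geq \frac12 \cdot \delta^2 \cdot 2/\delta^2 = 1$.
\item On $[t_0,3/4]$, we have $\psi \geq (\delta^2/4) \cdot 4/\delta^2 = 1$.
\item On $[3/4,1]$, the two terms of $\psi$ are at least $1 - 4(1-t)$ and $4(1-t)$, respectively.
\end{itemize}
Given a monotone path $\gamma$ from $0$ to $\one$, let $b_2$ and $b_3$ be the values of $\gamma_2$ and $\gamma_3$ at a time when $\gamma_1 = t_0$. Splitting each integral at that time gives
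\begin{equation} \label{ineq}
z_2^\gamma\big(x_2\varphi(x_1)\big) + z_3^\gamma\big(x_3\psi(x_1)\big) + z_2^\gamma(x_2x_3) \geq b_2 + (1-b_3) + b_3(1-b_2) \geq 1.
\end{equation}

\noindent \textit{Step 4: The lower bound}

We have $\varphi(0) = \psi(1) = 1$ and $\varphi(1/2) = \varphi(1) = \psi(q) = 0$. For the flow of Step 2, therefore,
\[
\mu_2[x_2\varphi(x_1)] + \mu_3[x_3\psi(x_1)] + \mu_2[x_2x_3] = \tfrac14 + \tfrac12 + 0 = \tfrac34.
\]
By (\ref{ineq}), every path method exceeds this sum by at least $1/4$. The three functions are combinations of monomials of total degree at most $5$ and degree at most $4$ in each variable. The absolute values of their coefficients sum to $O(\delta^{-2}) = O(D^2)$. So every path method differs from $\mu$ by at least $c/D^2$ on one of these monomials, for an absolute constant $c > 0$.
\end{proof}

\appendix

\section{Proof of Lemma \ref{smooth}} \label{app}

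We obtain $S$ by convolution on the unit sphere in $\RR^3$. A uniformly random point $\xi$ of the sphere has height $h(\xi) = (1+\xi_3)/2$ uniform on $[0,1]$, and its inner product with any fixed unit vector is uniform on $[-1,1]$.

\smallskip
\noindent \textit{Step 1: The kernel}

Put $N = \lfloor (D+2)/4 \rfloor$. Define a polynomial $J$ of degree $4N-4$ by
\[
J(\cos\theta) = \Big(\frac{\sin(N\theta/2)}{\sin(\theta/2)}\Big)^8.
\]
Let $\kappa(t)$ be the multiple of $\int_{-1}^t J$ that has mean $1$ on $[-1,1]$. It is non-negative and non-decreasing there, and has degree $4N - 3 \leq D-1$. Exchanging the order of integration gives
\[
\rho := \frac12\int_{-1}^1 (1-t)\kappa(t)\, dt = \frac{\int_{-1}^1 (1-t)^2J(t)\, dt}{2\int_{-1}^1 (1-t)J(t)\, dt}.
\]
Substitute $t = \cos\theta$. The numerator is at most a constant times $\int_0^\pi \theta^5\min(N,\pi/\theta)^8\, d\theta = O(N^2)$. The denominator is at least a constant times $\int_0^{1/N} \theta^3N^8\, d\theta = N^4/4$. Hence $\rho = O(D^{-2})$.

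\smallskip
\noindent \textit{Step 2: The operator $S$}

For bounded measurable $g$ on $[0,1]$, set
\[
Sg(h(\xi)) = \int g(h(\zeta))\, \kappa(\xi \cdot \zeta)\, d\zeta,
\]
where $d\zeta$ is the uniform probability measure. The right side is a polynomial in $\xi$ that is invariant under rotation about the vertical axis. So $Sg$ is well defined and is a polynomial of degree at most $D-1$. The operator $S$ is positive, fixes constants, and is symmetric on $L^2[0,1]$. In particular, it preserves integrals.

It also preserves non-increasing functions. Let $h(\xi) < h(\xi')$, and let $\zeta \mapsto \zeta'$ be the reflection exchanging $\xi$ and $\xi'$. On the hemisphere $H$ of points closer to $\xi$, the vector $\zeta' - \zeta$ is a non-negative multiple of $\xi' - \xi$, so $h(\zeta) \leq h(\zeta')$. For non-increasing $g$, it follows that
\[
Sg(h(\xi)) - Sg(h(\xi')) = \int_H \big(g(h(\zeta)) - g(h(\zeta'))\big)\big(\kappa(\xi \cdot \zeta) - \kappa(\xi' \cdot \zeta)\big)\, d\zeta \geq 0.
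\]

Under the probability measure $\kappa(\xi \cdot \zeta)\, d\zeta$, we have $\EE\, \zeta = (1-\rho)\xi$ and $\EE\, |\zeta - \xi|^2 = 2\rho$. For $g \in C^2[0,1]$, Taylor's theorem then gives
\begin{equation} \label{taylor}
|Sg - g| \leq \frac{\rho}{2}\max|g'| + \frac{\rho}{4}\max|g''|.
\end{equation}

\noindent \textit{Step 3: The operator $R$}

For $f \in C^1[0,1]$, put $Rf(x) = f(0) + \int_0^x S(f')$. Then (b) holds by definition, and (a) holds because $S$ preserves integrals. Property (c) follows from (\ref{taylor}) with $g = f'$, and one integration.

It remains to check positivity. Let $M_x$ be the image under $S$ of the indicator of $[0,x]$. By Step 2, it is a non-increasing polynomial with values in $[0,1]$. Symmetry of $S$ and integration by parts give
\[
Rf(x) = f(0) + \int_0^1 f'M_x = \big(1 - M_x(0)\big)f(0) + M_x(1)f(1) + \int_0^1 f \cdot (-M_x').
\]
This is the integral of $f$ against a probability measure. Hence $R$ extends to a positive operator on $C[0,1]$ that fixes constants, and (a) persists by continuity. \qed

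\end{document}
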